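\documentclass[reqno, a4paper, 10pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem*{Remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\inl}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\wall}{^{\mathrm{wall}}}
\newcommand{\sub}{^{\mathrm{sub}}}
\newcommand{\des}{^{\mathrm{des}}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

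\begin{document}

\title{A Short Proof of Shape Differentiability for a Microchannel Cooling System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Blauth, Leith\"auser, and Pinnau on the shape derivative for a cooler governed by a Stokes system and a convection-diffusion equation. On the reference domain, the Lagrangian of this problem is a polynomial in the state and in six coefficients that describe the deformation. A Neumann series shows that a deformation of size $t$ changes the state by $O(t)$, and multiplying out the polynomial then gives the theorem. The proof needs no averaged adjoint, no implicit function theorem, and no derivative of the state. In a separate step, we remove the original restriction to small inflow velocities.

\medskip
\noindent \textsc{Keywords. } Shape Derivative, Adjoint Approach, Stokes System, Convection-Diffusion Equation

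\medskip
\noindent \textsc{AMS subject classifications. } 49Q12, 49Q10, 35Q35, 76D55
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Microchannel coolers remove large amounts of heat from small surfaces, such as those of integrated circuits \cite{tuckerman}. Their performance depends on their geometry, and a gradient based optimization of this geometry requires the shape derivative of a cost functional.

Blauth, Leith\"auser, and Pinnau carried out such an optimization in \cite{blp_models}, with a Stokes flow that transports the heat. In \cite[Theorem~5.7]{blp} they proved, for Lipschitz domains and small inflow velocities, that the cost functional is shape differentiable, and they obtained a volume formula for its derivative (see also \cite{thesis}). Their proof applies the averaged adjoint theorem of Sturm \cite{sturm}, whose hypotheses are verified in eight lemmas. These provide coercivity and inf-sup bounds that are uniform in the deformation, the solvability of a family of averaged adjoint systems, the strong convergence of the states, and the weak convergence of the averaged adjoints.

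The literature offers other general methods. One may differentiate the transported state by the implicit function theorem (see, e.g., \cite[Chapter~5]{henrot_pierre}). The shortest route we know is the version of this method due to Laurain, Lopes, and Nakasato \cite[Theorem~1]{lln}. It requires a continuously differentiable state operator and yields a branch of solutions that is only locally unique, so that uniqueness on the deformed domains remains to be shown. The rearrangement method of Ito, Kunisch, and Peichl \cite{ikp} avoids the derivative of the state. Its hypotheses include a rate of convergence for the states and several remainder estimates. Shape derivatives for a related thermal flow problem, whose equations are also solved consecutively, are computed in \cite{feppon}.

Our aim is to prove the theorem of \cite{blp} without any of these general theorems. We use two observations. First, the \emph{increment} of the state solves two consecutive linear equations, whose operators are close to isomorphisms and whose right-hand sides are $O(t)$. Hence the Neumann series that makes the reduced cost functional well-defined also bounds the increment by $O(t)$. Second, the Lagrangian is a \emph{polynomial} once the transported coefficients, rather than $t$, are taken as variables. Hence every remainder is $O(t^2)$, and no further estimate is needed. The two observations are carried out in Lemma~\ref{lem:increment} and in the proof of Theorem~\ref{thm:main}, in a few lines each.

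The individual tools are classical. The cancellation of the first order change of the state by a fixed adjoint goes back to C\'ea \cite{cea}. That a rate of convergence can replace the differentiability of the state is the idea of \cite{ikp}, which is the work closest to ours. The transported system and its splitting into a flow and a heat equation are taken from \cite{blp}. Our contribution is the reduction of the whole verification to the two observations above. We also show, by the standard proof of the weak maximum principle, that the inflow need not be small.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:calculus} collects the tools. Section~\ref{sec:state} treats the state system, and Section~\ref{sec:differentiability} contains the adjoint system and the main theorem. No result of \cite{blp} is used.

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of \cite{blp}, with one change of notation: our velocity and temperature include the liftings of the boundary data. Thus, our $u^0$ and $T^0$ are called $u^0 + u\inl$ and $T^0 + T\inl$ there.

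\subsection{Basic Notations}

Let $2 \le d \le 4$ and let $\Omega \subset \R^d$ be a bounded, connected Lipschitz domain with outer unit normal $n$. Its boundary $\Gamma$ is partitioned into an inlet $\Gamma\inl$, a wall $\Gamma\wall$, and an outlet $\Gamma\out$, each of positive surface measure. An open set $\Omega\sub \subset \Omega$ represents the channels. We set
\begin{gather*}
V(\Omega) := \{ v \in H^1(\Omega)^d \mid v = 0 \text{ on } \Gamma\inl \cup \Gamma\wall \}, \qquad W(\Omega) := \{ S \in H^1(\Omega) \mid S = 0 \text{ on } \Gamma\inl \}, \\
\UU(\Omega) := V(\Omega) \times L^2(\Omega) \times W(\Omega) \ \subset\ X := H^1(\Omega)^d \times L^2(\Omega) \times H^1(\Omega).
\end{gather*}
It is understood that fluid can pass through the outlet, i.e., that
\begin{equation}
\label{eq:outlet}
\int_\Omega \Div v_* \dx \neq 0 \quad \text{ for some } v_* \in V(\Omega).
\end{equation}
This holds whenever $\Gamma\out$ contains a nonempty, relatively open part of $\Gamma$: take a nonnegative bump function there, times the vertical direction of a local Lipschitz graph. Condition \eqref{eq:outlet} is implicit in \cite{blp}, where $\Div V(\Omega) = L^2(\Omega)$ is used. Without it, any constant could be added to the pressure.

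We use the embedding $H^1(\Omega) \hookrightarrow L^4(\Omega)$, the boundedness of the trace $H^1(\Omega) \to L^2(\Gamma)$, and Poincar\'e's inequality on $V(\Omega)$ and $W(\Omega)$. We also use the classical fact that, on a bounded, connected Lipschitz domain,
\begin{equation}
\label{eq:div}
\Div \big( H^1_0(\Omega)^d \big) = \Big\{ q \in L^2(\Omega) \ \Big|\ \int_\Omega q \dx = 0 \Big\}
\end{equation}
(see \cite[Chapter~I, Corollary~2.4]{girault}). For a vector field $v$ with Jacobian $Dv$ we write $\varepsilon(v) = \frac12 (Dv + Dv^\top)$ and $\Div_\Gamma v = \Div v - n \cdot (Dv\, n)$, and for matrices $A : B = \tr(AB^\top)$. Landau symbols in $t$ refer to $t \searrow 0$, and constants $C$ never depend on $t$.

\subsection{Mathematical Model}

The viscosity $\mu$, conductivity $\kappa$, density $\rho$, heat capacity $C_p$, and heat transfer coefficient $\alpha$ are positive constants. The data are an inflow velocity $u\inl \in H^1(\Omega)^d$ that vanishes on $\Gamma\wall$, an inflow temperature $T\inl \in H^1(\Omega)$, and a wall temperature $T\wall \in H^2(\R^d)$. Put $U\inl := (u\inl, 0, T\inl)$. The state $U = (u,p,T) \in U\inl + \UU(\Omega)$, consisting of velocity, pressure, and temperature, solves
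\begin{equation}
\label{eq:state}
\left\lbrace \quad
\begin{aligned}
&\int_\Omega \mu\, Du : Dv - p \Div v - q \Div u \dx = 0, \\
&\int_\Omega \kappa \nabla T \cdot \nabla S + \rho C_p\, (u \cdot \nabla T)\, S \dx + \int_{\Gamma\wall} \alpha (T - T\wall)\, S \ds = 0
\end{aligned}
\right.
\end{equation}
for all $(v,q,S) \in \UU(\Omega)$. This is the weak form of a Stokes system with a do-nothing condition at the outlet, followed by a convection-diffusion equation with a Robin condition on the wall.

\subsection{The Optimization Problem}

Let $\lambda_1, \lambda_2, \lambda_3 \ge 0$, $Q\des \in \R$, and $u\des \in H^1(\R^d)^d$. With the absorbed heat $Q(T) := \int_{\Gamma\wall} \alpha (T\wall - T) \ds$, the cost functional is
\begin{equation*}
J(\Omega, U) := \lambda_1 \big( Q(T) - Q\des \big)^2 + \lambda_2 \int_{\Omega\sub} \abs{u - u\des}^2 \dx + \lambda_3 \int_\Gamma 1 \ds.
\end{equation*}
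If \eqref{eq:state} has a unique solution $U(\Omega)$, the reduced cost functional is $\hat J(\Omega) := J(\Omega, U(\Omega))$. It is to be minimized over Lipschitz domains with a prescribed inlet and outlet. Accordingly, the admissible directions form the space
\begin{equation*}
\Xi := \{ \VV \in C_0^\infty(\R^d; \R^d) \mid \VV = 0 \text{ on } \Gamma\inl \cup \Gamma\out \}.
\end{equation*}

\section{Shape Calculus}
\label{sec:calculus}

We first describe a deformation by a curve of coefficients, and then record the two facts from functional analysis on which the proof rests.

\subsection{Basic Results}

Fix $\VV \in \Xi$ and let $\Phi_t$ be its flow, i.e., $\partial_t \Phi_t = \VV \circ \Phi_t$ and $\Phi_0 = \mathrm{id}$. Each $\Phi_t$ is a smooth diffeomorphism of $\R^d$ that fixes the inlet and outlet pointwise, and $\Omega_t := \Phi_t(\Omega)$ is again a Lipschitz domain \cite{hofmann}. The problem on $\Omega_t$ is posed with the wall $\Phi_t(\Gamma\wall)$, the subdomain $\Phi_t(\Omega\sub)$, and the lifting $U\inl \circ \Phi_t^{-1}$.

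\begin{Definition}
The functional $\hat J$ is shape differentiable at $\Omega$ w.r.t.\ $\Xi$ if the limit
\begin{equation*}
d\hat J(\Omega)[\VV] := \lim_{t \searrow 0} \frac{\hat J(\Omega_t) - \hat J(\Omega)}{t}
\end{equation*}
exists for every $\VV \in \Xi$ and depends linearly and continuously on $\VV$.
\end{Definition}

We define the coefficients
\begin{equation*}
\begin{aligned}
\xi_t &:= \det D\Phi_t, &\qquad A_t &:= \xi_t\, D\Phi_t^{-1} D\Phi_t^{-\top}, &\qquad B_t &:= \xi_t\, D\Phi_t^{-\top}, \\
\omega_t &:= \abs{B_t n}, & \theta_t &:= T\wall \circ \Phi_t, & z_t &:= u\des \circ \Phi_t,
\end{aligned}
\end{equation*}
where $D\Phi_t^{-1}$ is the inverse matrix. We regard $m_t := (\xi_t, A_t, B_t, \omega_t, \theta_t, z_t)$ as a point of the Banach space
\begin{equation*}
\MM := L^\infty(\Omega) \times L^\infty(\Omega)^{d \times d} \times L^\infty(\Omega)^{d \times d} \times L^\infty(\Gamma) \times L^2(\Gamma) \times L^2(\Omega)^d.
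\end{equation*}
The usual rules for a change of variables (see, e.g., \cite[Chapter~9]{delfour_zolesio}) state that $f \mapsto f \circ \Phi_t$ maps $L^2(\Omega_t)$ and $H^1(\Omega_t)$ isomorphically onto $L^2(\Omega)$ and $H^1(\Omega)$, commutes with traces, and satisfies
\begin{equation}
\label{eq:change}
\begin{gathered}
(Df) \circ \Phi_t = D(f \circ \Phi_t)\, D\Phi_t^{-1}, \\
\int_{\Omega_t} f \dx = \int_\Omega (f \circ \Phi_t)\, \xi_t \dx, \qquad \int_{\partial \Omega_t} f \ds = \int_\Gamma (f \circ \Phi_t)\, \omega_t \ds,
\end{gathered}
\end{equation}
where the last two formulas hold for all integrable $f$.

\begin{Lemma}
\label{lem:coefficients}
We have $m_t = m_0 + t \dot m + o(t)$ in $\MM$, where $m_0 = (1, I, I, 1, T\wall, u\des)$ and $\dot m$ has the components
\begin{equation*}
\begin{aligned}
\dot \xi &= \Div \VV, &\qquad \dot A &= (\Div \VV) I - 2 \varepsilon(\VV), &\qquad \dot B &= (\Div \VV) I - D\VV^\top, \\
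\dot \omega &= \Div_\Gamma \VV, & \dot \theta &= \nabla T\wall \cdot \VV, & \dot z &= Du\des\, \VV.
\end{aligned}
\end{equation*}
\end{Lemma}
\begin{proof}
The flow is smooth in $(t,x)$ and is the identity outside a compact set, so $D\Phi_t = I + t D\VV + O(t^2)$ uniformly on $\R^d$. The first four components follow by inserting this into
\begin{equation*}
\det(I + Y) = 1 + \tr Y + O(\abs{Y}^2), \quad (I + Y)^{-1} = I - Y + O(\abs{Y}^2), \quad \abs{n + y} = 1 + n \cdot y + O(\abs{y}^2).
\end{equation*}
For the last two, let $k \in \{0,1\}$ and $0 < t \le 1$. For $f \in C_0^\infty(\R^d)$ we have
\begin{equation*}
R_t f := \frac{f \circ \Phi_t - f}{t} = \frac1t \int_0^t (\nabla f \cdot \VV) \circ \Phi_r \,\mathrm{d}r.
\end{equation*}
Hence $R_t f \to \nabla f \cdot \VV$ in $H^k(\R^d)$. Moreover, $\norm{R_t f}_{H^k} \le C \norm{f}_{H^{k+1}}$, because composition with $\Phi_r$ is bounded on $H^k(\R^d)$, uniformly in $r \in [0,1]$. By density, the bound and then the convergence extend to all $f \in H^{k+1}(\R^d)$. We apply this with $k = 0$ to the components of $u\des$, and with $k = 1$, followed by the trace, to $T\wall$.
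\end{proof}

\subsection{Neumann Series and Polynomials}

Let $L \colon E \to F$ be an isomorphism of Banach spaces and let $\tilde L \colon E \to F$ be bounded and linear. The Neumann series $\tilde L^{-1} = \sum_{k \ge 0} \big( L^{-1} (L - \tilde L) \big)^k L^{-1}$ shows that
\begin{equation}
\label{eq:neumann}
\norm{L^{-1}}\, \norm{\tilde L - L} \le \tfrac12 \quad \Longrightarrow \quad \tilde L \text{ is an isomorphism and } \norm{\tilde L^{-1}} \le 2 \norm{L^{-1}}.
\end{equation}

We call $g \colon E \to F$ a \emph{polynomial} if it is a constant plus finitely many terms $x \mapsto M(x, \dots, x)$, with each $M$ bounded and multilinear. For fixed $x$, multiplying out the terms $M(x+h, \dots, x+h)$ gives
\begin{equation}
\label{eq:polynomial}
g(x + h) = g(x) + \partial_x g(x)[h] + O(\norm{h}^2) \quad \text{ as } h \to 0,
\end{equation}
where the bounded linear map $\partial_x g(x)$ collects the terms that contain $h$ exactly once. In particular, $g(x+h) - g(x) = O(\norm{h})$.

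\section{Analysis of the State System}
\label{sec:state}

We transport the problem to $\Omega$, invert two linear operators at $t = 0$, and deduce everything we need for $t > 0$ from \eqref{eq:neumann}.

\subsection{Reformulation as a Polynomial Problem}

For arbitrary $m = (\xi, A, B, \omega, \theta, z) \in \MM$ and $U = (u,p,T) \in X$ we define $e_1(m,u,p) \in (V(\Omega) \times L^2(\Omega))^*$, $e_2(m,u,T) \in W(\Omega)^*$, and $j(m,U) \in \R$ by
\begin{equation}
\label{eq:forms}
\begin{aligned}
\langle e_1(m,u,p), (v,q) \rangle &:= \int_\Omega \mu\, (Du\, A) : Dv - p\, Dv : B - q\, Du : B \dx, \\
\langle e_2(m,u,T), S \rangle &:= \int_\Omega \kappa\, (A \nabla T) \cdot \nabla S + \rho C_p\, u \cdot (B \nabla T)\, S \dx + \int_{\Gamma\wall} \alpha (T - \theta)\, S\, \omega \ds, \\
j(m,U) &:= \lambda_1 \Big( \int_{\Gamma\wall} \alpha (\theta - T)\, \omega \ds - Q\des \Big)^2 + \lambda_2 \int_{\Omega\sub} \abs{u - z}^2\, \xi \dx + \lambda_3 \int_\Gamma \omega \ds.
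\end{aligned}
\end{equation}
By \eqref{eq:change}, a triple $U^t \circ \Phi_t^{-1}$ solves the state system on $\Omega_t$ if and only if
\begin{equation}
\label{eq:transported}
U^t = (u^t, p^t, T^t) \in U\inl + \UU(\Omega), \qquad e_1(m_t, u^t, p^t) = 0, \qquad e_2(m_t, u^t, T^t) = 0,
\end{equation}
and its cost is $j(m_t, U^t)$. The map $e_1$ is linear in $(u,p)$ and $e_2$ is affine in $T$. We denote their linear parts, restricted to the spaces with homogeneous boundary values, by
\begin{equation*}
\begin{aligned}
L_1(m) &\colon V(\Omega) \times L^2(\Omega) \to (V(\Omega) \times L^2(\Omega))^*; &\quad (\hat u, \hat p) &\mapsto e_1(m, \hat u, \hat p), \\
L_2(m,u) &\colon W(\Omega) \to W(\Omega)^*; & \hat T &\mapsto e_2(m, u, \hat T) - e_2(m, u, 0).
\end{aligned}
\end{equation*}

\emph{The maps $e_1$, $e_2$, and $j$, and the operator-valued maps $L_1$ and $L_2$, are polynomials in $(m,U) \in \MM \times X$.} Indeed, after expanding the integrands, each integral in \eqref{eq:forms} is multilinear in the functions it contains. It is bounded by H\"older's inequality and the trace theorem. For the convection term, the bound is $C \norm{B}_{L^\infty} \norm{u}_{L^4} \norm{\nabla T}_{L^2} \norm{S}_{L^4}$, and we use $H^1(\Omega) \hookrightarrow L^4(\Omega)$. Finally, the square of a real-valued polynomial is a polynomial.

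\subsection{Well-Posedness of the Polynomial Problem}

We begin with the standard theory on the undeformed domain.

\begin{Lemma}
\label{lem:reference}
The operators $L_1(m_0)$ and $L_2(m_0, 0)$ are isomorphisms. In particular, the first equation of \eqref{eq:state} has a unique solution $(u^0, p^0)$. If $\norm{u\inl}_{H^1}$ is sufficiently small, then
\begin{equation}
\label{eq:iso}
L_2(m_0, u^0) \text{ is an isomorphism.}
\end{equation}
\end{Lemma}
\begin{proof}
Equip $V(\Omega)$ with the inner product $\int_\Omega \mu\, Du : Dv \dx$. By \eqref{eq:outlet} and \eqref{eq:div}, the operator $\Div \colon V(\Omega) \to L^2(\Omega)$ is onto. Its Hilbert space adjoint $\Div^*$ is therefore bounded below, so that $\Div \Div^*$ is coercive and invertible. After the Riesz identification, we have $L_1(m_0)(u,p) = (u - \Div^* p, -\Div u)$. This equals a given pair $(f,g)$ if and only if
\begin{equation*}
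p = -(\Div \Div^*)^{-1} (g + \Div f) \quad \text{ and } \quad u = f + \Div^* p.
\end{equation*}
Thus $L_1(m_0)$ is an isomorphism, and $(u^0, p^0) = (u\inl, 0) - L_1(m_0)^{-1} e_1(m_0, u\inl, 0)$.

The operator $L_2(m_0, 0)$ is the Riesz isomorphism of an equivalent inner product on $W(\Omega)$. Since $\norm{L_2(m_0, u^0) - L_2(m_0, 0)} \le C \norm{u^0}_{H^1} \le C \norm{u\inl}_{H^1}$, the last claim follows from \eqref{eq:neumann}.
\end{proof}

The next lemma is all that we need to know about the deformed problems.

\begin{Lemma}
\label{lem:increment}
Let \eqref{eq:iso} hold. Then, for all sufficiently small $t \ge 0$, problem \eqref{eq:transported} has exactly one solution $U^t$, and $\norm{U^t - U^0}_X = O(t)$.
\end{Lemma}
\begin{proof}
For $t = 0$ the unique solution is given by $(u^0, p^0)$ and $T^0 = T\inl - L_2(m_0,u^0)^{-1} e_2(m_0, u^0, T\inl)$. In terms of the increment $U^t - U^0 \in \UU(\Omega)$, problem \eqref{eq:transported} is equivalent to
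\begin{align}
L_1(m_t)\, (u^t - u^0, p^t - p^0) &= -e_1(m_t, u^0, p^0), \label{eq:increment_flow} \\
L_2(m_t, u^t)\, (T^t - T^0) &= -e_2(m_t, u^t, T^0). \label{eq:increment_heat}
\end{align}
We have $m_t - m_0 = O(t)$ by Lemma~\ref{lem:coefficients}. So, by \eqref{eq:polynomial}, the operator in \eqref{eq:increment_flow} is $L_1(m_0) + O(t)$ and the right-hand side is $-e_1(m_0,u^0,p^0) + O(t) = O(t)$. By \eqref{eq:neumann}, this equation has exactly one solution for small $t$, and the solution is $O(t)$. Now $(m_t, u^t) - (m_0, u^0) = O(t)$. Hence the operator in \eqref{eq:increment_heat} is $L_2(m_0,u^0) + O(t)$, the right-hand side is $O(t)$, and \eqref{eq:neumann} gives the same conclusion for this equation.
\end{proof}

\subsection{Arbitrary Inflow Velocities}

The theorem of \cite{blp} assumes that $\norm{u\inl}_{H^1}$ is small \cite[Assumption~4.1]{blp}, so this subsection is not needed to prove it. Here we show that \eqref{eq:iso} always holds. Results of this kind for noncoercive equations are known (see Droniou \cite{droniou}), and the truncation argument below is that of \cite[Theorem~8.1]{gilbarg}.

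\begin{Lemma}
\label{lem:large}
The operator $L_2(m_0, u)$ is an isomorphism for every $u \in H^1(\Omega)^d$.
\end{Lemma}
\begin{proof}
For $w \in L^4(\Omega)^d$, the map $K_w \colon W(\Omega) \to L^2(\Omega)^d;\ S \mapsto S w$ has norm at most $C \norm{w}_{L^4}$. It is compact for bounded $w$ by Rellich's theorem, and thus for all $w$ by density. Therefore, $L_2(m_0,u) - L_2(m_0,0) = \rho C_p K_u^* \nabla$ is compact. By the Fredholm alternative, it suffices to prove injectivity.

Let $L_2(m_0,u) T = 0$ and suppose that $k^* := \esssup T \in (0, \infty]$. For $0 < k < k^*$, the function $S := \max(T - k, 0)$ belongs to $W(\Omega) \setminus \{0\}$, and $TS \ge 0$ on $\Gamma$. As $\nabla T$ vanishes a.e.\ on each level set of $T$, we have $\nabla S = \nabla T$ a.e.\ on $\{T > k\}$ and $\nabla S = 0$ a.e.\ outside $E_k := \{ k < T < k^* \}$. Testing with $S$ gives
\begin{equation*}
\kappa \norm{\nabla S}_{L^2}^2 \le \rho C_p \int_{E_k} \abs{u}\, \abs{\nabla S}\, S \dx \le \rho C_p \norm{u}_{L^4(E_k)} \norm{\nabla S}_{L^2} \norm{S}_{L^4} \le C \norm{u}_{L^4(E_k)} \norm{\nabla S}_{L^2}^2,
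\end{equation*}
with $C$ independent of $k$. Since $\nabla S \ne 0$ by Poincar\'e's inequality, we get $\norm{u}_{L^4(E_k)} \ge \kappa / C$. This is impossible, because $E_k$ decreases to the empty set as $k \nearrow k^*$. Thus $T \le 0$, and the same argument for $-T$ gives $T = 0$.
\end{proof}

\section{Shape Differentiability of the Problem}
\label{sec:differentiability}

Property \eqref{eq:iso} holds by Lemma~\ref{lem:reference} for small inflow velocities, and by Lemma~\ref{lem:large} in general. So Lemma~\ref{lem:increment} applies, and $\hat J(\Omega_t) = j(m_t, U^t)$ is well-defined for small $t \ge 0$.

\subsection{The Adjoint System}

For $P = (v,q,S) \in \UU(\Omega)$ we consider the Lagrangian
\begin{equation*}
\GG(m, U, P) := j(m,U) + \langle e_1(m,u,p), (v,q) \rangle + \langle e_2(m,u,T), S \rangle.
\end{equation*}
The adjoint state $P^0 = (v^0, q^0, S^0) \in \UU(\Omega)$ is defined by
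\begin{equation}
\label{eq:adjoint}
\partial_U \GG(m_0, U^0, P^0)[\hat U] = 0 \quad \text{ for all } \hat U = (\hat u, \hat p, \hat T) \in \UU(\Omega).
\end{equation}
Written out, this is the adjoint system of \cite{blp}, namely
\begin{equation*}
\left\lbrace \quad
\begin{aligned}
&\int_\Omega \kappa \nabla \hat T \cdot \nabla S^0 + \rho C_p\, (u^0 \cdot \nabla \hat T)\, S^0 \dx + \int_{\Gamma\wall} \alpha\, \hat T S^0 \ds = 2 \lambda_1 \big( Q(T^0) - Q\des \big) \int_{\Gamma\wall} \alpha\, \hat T \ds, \\
&\int_\Omega \mu\, D\hat u : Dv^0 - \hat p \Div v^0 - q^0 \Div \hat u \dx \\
&\hspace{8em} = - \int_\Omega \rho C_p\, (\hat u \cdot \nabla T^0)\, S^0 \dx - 2 \lambda_2 \int_{\Omega\sub} (u^0 - u\des) \cdot \hat u \dx.
\end{aligned}
\right.
\end{equation*}
The left-hand sides are $\langle L_2(m_0,u^0) \hat T, S^0 \rangle$ and $\langle L_1(m_0)(\hat u, \hat p), (v^0,q^0) \rangle$, and the right-hand sides are bounded linear functionals of the test functions. Since the transpose of an isomorphism is an isomorphism, the first equation has a unique solution $S^0$, and then the second has a unique solution $(v^0, q^0)$. Neither $U^0$ nor $P^0$ depends on $\VV$.

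\subsection{The Shape Derivative}

We can now prove the main result. For small $\norm{u\inl}_{H^1}$ it is \cite[Theorem~5.7]{blp}.

\begin{Theorem}
\label{thm:main}
Let the domain and the data be as in Section~\ref{sec:problem}. Then $\hat J$ is shape differentiable at $\Omega$ w.r.t.\ $\Xi$, and for all $\VV \in \Xi$ we have
\begin{equation}
\label{eq:formula}
\begin{aligned}
d\hat J(\Omega)[\VV] ={}& 2 \lambda_1 \big( Q(T^0) - Q\des \big) \int_{\Gamma\wall} \alpha (T\wall - T^0) \Div_\Gamma \VV + \alpha\, \nabla T\wall \cdot \VV \ds \\
&+ \lambda_2 \int_{\Omega\sub} \abs{u^0 - u\des}^2 \Div \VV - 2 (u^0 - u\des) \cdot (Du\des\, \VV) \dx + \lambda_3 \int_\Gamma \Div_\Gamma \VV \ds \\
&+ \int_\Omega \mu\, (Du^0 \dot A) : Dv^0 - p^0\, Dv^0 : \dot B - q^0\, Du^0 : \dot B \dx \\
&+ \int_\Omega \kappa\, (\dot A \nabla T^0) \cdot \nabla S^0 + \rho C_p\, u^0 \cdot (\dot B \nabla T^0)\, S^0 \dx \\
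&+ \int_{\Gamma\wall} \alpha (T^0 - T\wall)\, S^0 \Div_\Gamma \VV - \alpha\, (\nabla T\wall \cdot \VV)\, S^0 \ds.
\end{aligned}
\end{equation}
Here, $\dot A = (\Div \VV) I - 2 \varepsilon(\VV)$ and $\dot B = (\Div \VV) I - D\VV^\top$, while $(u^0,p^0,T^0)$ and $(v^0,q^0,S^0)$ are the unique solutions of \eqref{eq:state} and \eqref{eq:adjoint}.
\end{Theorem}
\begin{proof}
The function $g(m,U) := \GG(m, U, P^0)$ is a polynomial on $\MM \times X$, and $\hat J(\Omega_t) = g(m_t, U^t)$ by \eqref{eq:transported}. Both $m_t - m_0$ and $U^t - U^0$ are $O(t)$ by Lemmas~\ref{lem:coefficients} and~\ref{lem:increment}. So \eqref{eq:polynomial} gives
\begin{equation*}
\hat J(\Omega_t) - \hat J(\Omega) = \partial_m g(m_0, U^0)[m_t - m_0] + \partial_U g(m_0, U^0)[U^t - U^0] + O(t^2).
\end{equation*}
The second term on the right vanishes by \eqref{eq:adjoint}, since $U^t - U^0 \in \UU(\Omega)$. Dividing by $t$ and using Lemma~\ref{lem:coefficients}, we obtain
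\begin{equation*}
d\hat J(\Omega)[\VV] = \partial_m g(m_0, U^0)[\dot m].
\end{equation*}
By \eqref{eq:forms}, this is \eqref{eq:formula}: the first two lines come from $j$, the third from $e_1$, and the last two from $e_2$. Finally, $\dot m$ is linear in $\VV$ and $\norm{\dot m}_\MM \le C \norm{\VV}_{C^1(\overline{\Omega})}$ with $C$ independent of $\VV$, because $\nabla T\wall$ has a trace in $L^2(\Gamma)^d$ and $Du\des$ is square integrable. Hence $\VV \mapsto d\hat J(\Omega)[\VV]$ is linear and continuous.
\end{proof}

\begin{Remark*}
Any proof of the theorem has to show that the state on $\Omega_t$ exists and is unique, as this is part of the definition of $\hat J(\Omega_t)$. In a proof by the implicit function theorem or by averaged adjoints, this step is accompanied by a second argument, which produces a differentiable branch of states or a convergent family of adjoints. Here there is no second argument, because solving for the increment in Lemma~\ref{lem:increment} already yields the only estimate required. The coefficients are differentiated only at $t = 0$, and only one adjoint system is solved. Compactness enters solely through the optional Lemma~\ref{lem:large}.
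\end{Remark*}

\section{Conclusion and Outlook}
\label{sec:conclusion}

We have derived the shape derivative of \cite{blp} from the invertibility of two linear operators on the reference domain, a Neumann series, and the expansion of one polynomial. The result holds for all inflow velocities, whether or not fluid re-enters through the outlet.

The argument is less general than the methods of \cite{ikp, lln, sturm}, since it relies on a chain of linear equations with polynomial coupling. Within this class it adapts easily. For example, the viscous dissipation becomes the polynomial $\int_\Omega \mu\, (Du\, A) : Du \dx$ and can be added to the cost functional, which only changes the right-hand side of the adjoint system and adds one term to \eqref{eq:formula}. A two-way coupling, such as buoyancy, would require a different proof of Lemma~\ref{lem:increment}.

\begin{thebibliography}{99}

\bibitem{thesis}
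{\sc S.~Blauth}, {\em Adjoint-Based Shape Optimization and Optimal Control with Applications to Microchannel Systems}, doctoral thesis, Fraunhofer Verlag, 2021.

\bibitem{blp_models}
{\sc S.~Blauth, C.~Leith\"auser, and R.~Pinnau}, {\em Model hierarchy for the shape optimization of a microchannel cooling system}, arXiv:1911.06819.

\bibitem{blp}
{\sc S.~Blauth, C.~Leith\"auser, and R.~Pinnau}, {\em Shape sensitivity analysis for a microchannel cooling system}, J. Math. Anal. Appl., 492 (2020), 124476. Numbering as in arXiv:2005.02754.

\bibitem{cea}
{\sc J.~C\'ea}, {\em Conception optimale ou identification de formes, calcul rapide de la d\'eriv\'ee directionnelle de la fonction co\^ut}, RAIRO Mod\'el. Math. Anal. Num\'er., 20 (1986), pp.~371--402.

\bibitem{delfour_zolesio}
{\sc M.~C. Delfour and J.-P. Zol\'esio}, {\em Shapes and Geometries}, 2nd ed., SIAM, 2011.

\bibitem{droniou}
{\sc J.~Droniou}, {\em Non-coercive linear elliptic problems}, Potential Anal., 17 (2002), pp.~181--203.

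\bibitem{feppon}
{\sc F.~Feppon, G.~Allaire, F.~Bordeu, J.~Cortial, and C.~Dapogny}, {\em Shape optimization of a coupled thermal fluid-structure problem in a level set mesh evolution framework}, SeMA J., 76 (2019), pp.~413--458.

\bibitem{gilbarg}
{\sc D.~Gilbarg and N.~S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{girault}
{\sc V.~Girault and P.-A. Raviart}, {\em Finite Element Methods for Navier-Stokes Equations}, Springer, 1986.

\bibitem{henrot_pierre}
{\sc A.~Henrot and M.~Pierre}, {\em Shape Variation and Optimization}, European Mathematical Society, 2018.

\bibitem{hofmann}
{\sc S.~Hofmann, M.~Mitrea, and M.~Taylor}, {\em Geometric and transformational properties of Lipschitz domains, Semmes-Kenig-Toro domains, and other classes of finite perimeter domains}, J. Geom. Anal., 17 (2007), pp.~593--647.

\bibitem{ikp}
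{\sc K.~Ito, K.~Kunisch, and G.~H. Peichl}, {\em Variational approach to shape derivatives}, ESAIM Control Optim. Calc. Var., 14 (2008), pp.~517--539.

\bibitem{lln}
{\sc A.~Laurain, P.~T.~P. Lopes, and J.~C. Nakasato}, {\em An abstract Lagrangian framework for computing shape derivatives}, ESAIM Control Optim. Calc. Var., 29 (2023), article~5. Numbering as in arXiv:2011.00873.

\bibitem{sturm}
{\sc K.~Sturm}, {\em Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption}, SIAM J. Control Optim., 53 (2015), pp.~2017--2039.

\bibitem{tuckerman}
{\sc D.~B. Tuckerman and R.~F.~W. Pease}, {\em High-performance heat sinking for VLSI}, IEEE Electron Device Lett., 2 (1981), pp.~126--129.

\end{thebibliography}

\end{document}
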